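# Delay Compensation for Globally Lipschitz Retarded Systems by Filtered Sequential Predictors: Sharp Thresholds for Scalar Linear Interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many sequential predictors are needed to compensate a constant input delay $d$. The plant is a globally Lipschitz retarded system, with Lipschitz constant $L$ in the state, which a globally Lipschitz feedback makes globally exponentially stable (GES) when $d=0$. We construct a chain of $m$ filtered predictors, with no added distributed delay, that achieves GES whenever $m>Ld$. Under a mean-square Lipschitz condition, which covers ordinary differential equations and constant point delays in the state, $m>2Ld/\pi$ suffices. Both thresholds are sharp among controllers that interconnect $m$ copies of the model through stable scalar linear time-invariant filters, when the same filters must serve all such plants in all dimensions. Sharpness of the first threshold is proved for state delays longer than $1/L$, and the case of equality is left open. The design extends to output feedback when the delay-free plant has a globally Lipschitz exponential observer, and gives global asymptotic stability under input-to-state stability (ISS) conditions. A pendulum system illustrates the bounds.

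## I. Introduction

A long delay in an actuator or a sensor can destabilize a well-designed feedback loop. The classical remedy, due to Smith [1] and Artstein [2], is to feed back a prediction of the state. Predictor feedback was extended to forward complete nonlinear systems in [3] and to nonlinear systems with state delays in [4], while approximate predictors were studied in [5]. These controllers contain integrals over the delay interval.

Sequential predictors divide the delay into $m$ pieces and assign one copy of the model to each piece. The idea goes back to the chain observer of Germani, Manes and Pepe [6], and was developed for input delays and nonlinear plants in [7]–[9], among others. Every stage evaluates the nonlinear model, so $m$ is a natural measure of the cost of the controller.

Two earlier results are closest to this paper. Yu and Lin [10, Theorem 3.1] proved that a chain with point delays globally asymptotically stabilizes a globally Lipschitz, exponentially stabilizable retarded system if
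$$m>(L+1)^2d .$$
Their output feedback result [10, Theorem 4.1] requires $m>(L_F+L_FL_h+1)^2(d+\tau)$, where $\tau$ is the output delay and $L_F,L_h$ are Lipschitz constants of the observer and the output map. For plants without state delay, Ahmed-Ali, Karafyllis and Lamnabhi-Lagarrigue [11, Theorem 3.1] obtained exponential prediction under $m>Ld$, with a distributed delay in each stage. These conditions are only sufficient, and we know of no matching lower bound in the literature.

In this article we improve these conditions and show where the improvement must stop. For globally Lipschitz, exponentially stabilizable plants, the contributions are as follows.

1. A chain with point delays and one low-order filter per stage achieves GES if $m>Ld$. Since $(L+1)^2\ge4L$, this divides the bound of [10, Theorem 3.1] by at least four under the same hypotheses.
2. Under a mean-square Lipschitz condition, $m>2Ld/\pi$ suffices. For plants without state delay, this improves [11] by the factor $\pi/2$ and removes its distributed terms.
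3. Below these thresholds, every interconnection of $m$ model copies through stable scalar linear time-invariant filters fails on some admissible plant. No chain structure is assumed. The plant and its dimension depend on the interconnection, and the first threshold needs a state delay longer than $1/L$.

Several ingredients are borrowed. The weighted small-gain argument is in the spirit of [11]. Our first filter is a Smith-type compensator with a low-pass element, related to the implementation in [12]. The constant $2/\pi$ is the classical norm of the Volterra operator on $L^2(0,1)$, and our second filter approximates an all-pass solution of the kind found in $H^\infty$ control of delay systems [13].

Section II gives the assumptions and lemmas. Section III treats state feedback and Section IV proves the lower bound. Sections V and VI cover output feedback and ISS systems. Section VII considers a pendulum, and Section VIII concludes.

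*Notation:* $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_c$ is the supremum norm on $C([-\delta,0],\mathbb R^n)$. Histories are written $x_t(\theta)=x(t+\theta)$ and $z^i_t(\theta)=z_i(t+\theta)$. We put $a_+=\max(a,0)$ and $\imath=\sqrt{-1}$, and identify $\mathbb C^N$ with $\mathbb R^{2N}$. The letter $C$ denotes constants independent of time and initial data. GLC means globally Lipschitz continuous and GAS means globally asymptotically stable.

## II. Standing Assumptions and Key Lemmas

Consider the retarded system
$$\dot x(t)=f(x_t,u(t-d)),\tag{1}$$
$$y(t)=h(x(t-\tau)),\tag{2}$$
where $x_t\in C([-\delta,0],\mathbb R^n)$ and the delays $d>0$ and $\delta,\tau\ge0$ are known.

**Assumption 2.1.** The map $f$ is GLC and $f(0,0)=0$. For some $L>0$, one of the following holds for all $\phi,\varphi,u$.

- **(S)** $\|f(\phi,u)-f(\varphi,u)\|\le L\|\phi-\varphi\|_c$. In this case set $\gamma=1$.
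- **(M)** $\|f(\phi,u)-f(\varphi,u)\|^2\le L^2\int\|\phi(\theta)-\varphi(\theta)\|^2\nu(d\theta)$ for a fixed probability measure $\nu$ on $[-\delta,0]$. In this case set $\gamma=2/\pi$.

Every plant in [10, Theorem 3.1] satisfies (S). By Jensen's inequality, (M) holds with $L=\sum_lL_l$ whenever
$$\|f(\phi,u)-f(\varphi,u)\|\le\sum_lL_l\|\phi(-\delta_l)-\varphi(-\delta_l)\|,\qquad 0\le\delta_l\le\delta .$$
For plants without state delay, (S) implies (M) with the same $L$. The next two assumptions are those of [10].

**Assumption 2.2.** There is a GLC map $\alpha$ with $\alpha(0)=0$ such that the solutions of $\dot x(t)=f(x_t,\alpha(x(t)))$ satisfy $\|x_t\|_c\le a_1e^{-a_2t}\|x_0\|_c$ for some $a_1,a_2>0$.

**Assumption 2.3.** The map $h$ is GLC and $h(0)=0$. There are a GLC map $F$ with $F(0,0,0)=0$ and constants $a_3,a_4>0$ such that, for every input $v$, the solutions of
$$\dot x(t)=f(x_t,v(t)),\qquad \dot{\hat x}(t)=F(\hat x_t,v(t),h(x(t)))$$
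satisfy $\|x(t)-\hat x(t)\|\le a_3e^{-a_4t}\|x_0-\hat x_0\|_c$.

Initial data consist of continuous histories of all states and a bounded measurable history of $u$. Let $S_0$ be the largest of their supremum norms. A closed loop is GES if all states and $u$ are bounded by $CS_0e^{-\sigma t}$ for some $\sigma>0$. It is GAS if they are bounded by $\beta(S_0,t)$ for some $\beta\in\mathcal{KL}$.

We use two standard facts. The equation $\dot w(t)=-kw(t-r)$ is exponentially stable if $0<kr<\pi/2$ [14]. A nonnegative function satisfying $\dot w(t)\le-aw(t)+b\max_{[t-\delta,t]}w$ with $a>b\ge0$ decays exponentially, at a rate depending only on $a,b,\delta$ (Halanay's inequality [15]).

**Lemma 2.4.** Let $r>0$ and $\gamma Lr<1$. There are $k\in(0,\frac{\pi}{2r})$ and a stable, strictly proper, real rational function $Q$ of order at most two such that
$$G(s)=\frac{1-Q(s)e^{-sr}}{s+ke^{-sr}}\tag{3}$$
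and its impulse response $g$ satisfy $L\int_0^\infty|g|<1$ in case (S), and $L\sup_\omega|G(\imath\omega)|<1$ in case (M).

*Proof:* In case (S), since $Lr<1$, we can take $\lambda>0$ small and $\mu>\lambda$ large so that $L\big(\frac{e^{\lambda r}-1}{\lambda}+\frac1\mu\big)<1$. Set
$$k=\lambda e^{-\lambda r},\qquad Q(s)=\frac{(\mu-\lambda)e^{-\lambda r}}{s+\mu}.\tag{4}$$
Then $kr\le1/e$ and $G=G_1/(1-P)$, where
$$G_1(s)=\frac{1-Q(s)e^{-sr}}{s+\lambda},\qquad P(s)=\lambda\frac{1-e^{-(s+\lambda)r}}{s+\lambda}.$$
The impulse response of $G_1$ is $e^{-\lambda t}$ on $[0,r]$ and $e^{-\lambda r-\mu(t-r)}$ afterwards. That of $P$ is $\lambda e^{-\lambda t}$ on $[0,r]$ and zero afterwards, so it has mass $1-e^{-\lambda r}$. Summing the Neumann series gives
$$\int_0^\infty|g|\le e^{\lambda r}\Big(\frac{1-e^{-\lambda r}}\lambda+\frac{e^{-\lambda r}}\mu\Big)<\frac1L .$$

In case (M) we have $L<\pi/(2r)$. Choose
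$$L<k<\frac\pi{2r},\qquad Q(s)=\frac{\mu^2s}{k(s+\mu)^2}.\tag{5}$$
For real $\omega$,
$$|k-\imath\omega e^{-\imath\omega r}|^2=k^2+\omega^2-2k\omega\sin\omega r=|\imath\omega+ke^{-\imath\omega r}|^2>0 .$$
Hence $|G(\imath\omega)|\to1/k$ as $\mu\to\infty$, uniformly on bounded sets of $\omega$. For $|\omega|>k$ and every $\mu>0$,
$$|G(\imath\omega)|\le\frac{1+|\omega|/k}{|\omega|-k},$$
and the right side tends to $1/k$ as $|\omega|\to\infty$. Thus $\sup_\omega|G(\imath\omega)|<1/L$ for large $\mu$. ∎

**Lemma 2.5.** Let Assumptions 2.1 and 2.2 hold and let $\sigma>0$. There is $\sigma'>0$ such that, whenever $\|v(t)\|\le Ve^{-\sigma t}$, the solutions of $\dot x(t)=f(x_t,\alpha(x(t)+v(t)))$ satisfy $\|x_t\|_c\le C(\|x_0\|_c+V)e^{-\sigma't}$.

*Proof:* Choose $t_*>0$ with $a_1e^{-a_2t_*}\le1/2$. On $[lt_*,(l+1)t_*]$, compare $x$ with the unperturbed solution starting from $x_{lt_*}$. By Gronwall's inequality they differ by at most $CVe^{-\sigma lt_*}$. So $\|x_t\|_c\le a_1\|x_{lt_*}\|_c+CVe^{-\sigma lt_*}$ on this interval, and at its right endpoint $a_1$ may be replaced by $1/2$. Iterating in $l$ proves the claim. ∎

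The last lemma supplies the test signal for the lower bound. Given $r>0$, write $\|\phi\|_*=\max_{-r\le\theta\le0}\|\phi(\theta)\|$ in case (S) and $\|\phi\|_*=\|\phi(0)\|$ in case (M).

**Lemma 2.6.** Let $r,\epsilon,\omega_0>0$ and let $\Gamma$ be a finite nonnegative measure on $\mathbb R$. There are $\omega\in(0,\omega_0)$, $\kappa>0$, an integer $N$, and a Lipschitz, $2\pi/\omega$-periodic map $\Phi:\mathbb R\to\mathbb C^N$ with the following properties.

(a) $\|\Phi(t)\|\le1$, and the last two components of $\Phi$ are $\kappa e^{\imath\omega t}$ and $\kappa e^{2\imath\omega t}$.

(b) For every finite real measure $g$ on $\mathbb R$, the number $\langle g\rangle:=\|(g*\Phi)_t\|_*$ does not depend on $t$.

(c) If $|g|\le\Gamma$ and the restriction of $g$ to $(-\infty,r)$ is Lebesgue measure on $(0,r)$, then $\langle g\rangle\ge\gamma r-\epsilon$.

The proof is given in the Appendix.

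## III. State Feedback via Filtered Sequential Predictors

Assume in this section that $x(t)$ is measured.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and let the integer $m$ satisfy
$$m>\gamma Ld .\tag{6}$$
Put $r=d/m$ and take $k,Q$ from Lemma 2.4. Let $(A_Q,B_Q,C_Q)$ be a minimal realization of $Q(s)I_n$. Then the controller $u(t)=\alpha(z_m(t))$, with $z_0=x$ and
$$\begin{aligned}
\dot p_i(t)&=f\big(z^i_t,u(t-d+ir)\big)+k\big(z_{i-1}(t)-p_i(t-r)\big),\\
\dot q_i(t)&=A_Qq_i(t)+B_Q\big(z_{i-1}(t)-p_i(t-r)\big),\\
z_i(t)&=p_i(t)+C_Qq_i(t),\qquad i=1,\dots,m,
\end{aligned}\tag{7}$$
makes the closed loop with (1) GES.

**Remark 3.2.** Setting $Q=0$ and $k=L+1$ in (7) gives the chain of [10]. Each stage of (7) still evaluates $f$ once, and has dimension $2n$ in case (S) and $3n$ in case (M). The parameters $k,Q$ depend only on $L$ and $r$. The filter (5) approximates a differentiator, so a design close to the threshold may be sensitive to noise.

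We first estimate the prediction errors, allowing a general signal $z_0$ for later use. Define
$$e_0=z_0-x,\qquad e_i(t)=z_i(t)-x(t+ir),\qquad \tilde p_i(t)=p_i(t)-x(t+ir).$$
Let $S_1$ be the largest supremum norm of the $\tilde p_i$ and $q_i$ on $[-\max(\delta,r),0]$.

**Lemma 3.3.** Suppose that (S) or (M) holds, together with (6). There are $C,\sigma>0$ such that, for every locally bounded $u$ and continuous $z_0$ given up to time $t_1\le\infty$, the solutions of (1) and (7) satisfy
$$\|\tilde p_i(t)\|+\|q_i(t)\|+\|e_i(t)\|\le CS_1e^{-\sigma t}+C\sup_{0\le\theta\le t}e^{-\sigma(t-\theta)}\|e_0(\theta)\|\tag{8}$$
for $0\le t<t_1$ and $1\le i\le m$.

*Proof:* Put $\Delta_i(t)=f(z^i_t,u(t-d+ir))-f(x_{t+ir},u(t-d+ir))$. Then $e_i=\tilde p_i+C_Qq_i$ and
$$\begin{aligned}
\dot{\tilde p}_i(t)&=\Delta_i(t)+k\big(e_{i-1}(t)-\tilde p_i(t-r)\big),\\
\dot q_i(t)&=A_Qq_i(t)+B_Q\big(e_{i-1}(t)-\tilde p_i(t-r)\big).
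\end{aligned}\tag{9}$$
This is an exponentially stable linear system with inputs $\Delta_i$ and $e_{i-1}$. For some $\sigma_0>0$, its impulse responses are bounded by $Ce^{-\sigma_0t}$ and its free response by $CS_1e^{-\sigma_0t}$. The transfer function from $\Delta_i$ to $e_i$ is $G$.

For $0<\rho<\sigma_0$ define
$$[w]_t=\sup_{0\le\theta\le t}e^{\rho\theta}\|w(\theta)\|\ \text{ in case (S)},\qquad [w]_t^2=\int_0^te^{2\rho\theta}\|w(\theta)\|^2d\theta\ \text{ in case (M)}.$$
In these norms, convolution with $g$ has gain at most $G_\rho$. Here $G_\rho=\int_0^\infty e^{\rho\theta}|g(\theta)|d\theta$ in case (S), and $G_\rho=\sup_\omega|G(\imath\omega-\rho)|$ in case (M) by Plancherel's theorem. Either value differs from its value at $\rho=0$ by at most $\int_0^\infty(e^{\rho\theta}-1)|g(\theta)|d\theta$. By Lemma 2.4 we can therefore fix $\rho$ with $Le^{\rho\delta}G_\rho<1$.

Condition (S), or condition (M) with Fubini's theorem, gives
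$$[\Delta_i]_t\le Le^{\rho\delta}[e_i]_t+CS_1 .$$
Variation of constants in (9) then yields
$$[e_i]_t\le Le^{\rho\delta}G_\rho[e_i]_t+C\big([e_{i-1}]_t+S_1\big).$$
Absorbing the first term and using induction on $i$, we get $[e_i]_t+[\Delta_i]_t\le C([e_0]_t+S_1)$.

Apply variation of constants once more, using the Cauchy–Schwarz inequality in case (M). The left side of (8) is then at most $Ce^{-\rho t}([e_0]_t+S_1)$. This gives (8) with $\sigma=\rho/2$. ∎

**Proof of Theorem 3.1:** The closed loop is GLC, so its solutions exist for all $t\ge0$. On $[0,d]$ the plant is driven by the initial input, and Gronwall's inequality gives $\|x(t)\|\le CS_0$ there. Hence $S_1\le CS_0$. Since $e_0=0$, Lemma 3.3 bounds $\tilde p_i,q_i,e_i$ by $CS_0e^{-\sigma t}$.

For $t\ge d$ the plant satisfies
$$\dot x(t)=f\big(x_t,\alpha(x(t)+e_m(t-d))\big).\tag{10}$$
Lemma 2.5 gives $\|x(t)\|\le CS_0e^{-\sigma't}$. Exponential bounds for $p_i=\tilde p_i+x(\cdot+ir)$, $z_i$ and $u$ follow. ∎

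**Remark 3.4.** Theorem 3.4 of [10], whose proof is omitted there, asserts that the gain $L+\varepsilon$ works with $Q=0$ whenever $m>(L+\varepsilon)^2d$ and $0<\varepsilon<1$. For small $L$ this would beat (6), but the assertion is incorrect. Take $\dot x=0.1x+0.1u(t-80)$, $\alpha(x)=-2x$ and $\varepsilon=0.01$. Then $m=1>0.968$ is allowed. The prediction error obeys $\dot e(t)=0.1e(t)-0.11e(t-80)$. Its characteristic function $s-0.1+0.11e^{-80s}$ is negative at $s=0.05$ and positive at $s=0.1$, so it has a positive root.

## IV. A Matching Lower Bound on the Number of Predictors

We now show that neither a different choice of scalar linear filters nor a different wiring of the model copies can lower the threshold in (6).

A *filter* is a real measure $H$ on $[0,\infty)$ with $\int e^{\sigma\theta}|H|(d\theta)<\infty$ for some $\sigma>0$. It acts by convolution on each component of a signal. Filters include gains, point delays, bounded distributed delays and stable proper rational transfer functions. We identify a measure with its Laplace transform. Thus $s$ acts as differentiation and $e^{sa}$ as a time advance by $a$.

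**Definition 4.1.** A *scalar linear interconnection with $m$ copies* is a family of filters $H_i,K_{ij},J_j$. It assigns to each pair $(f,\alpha)$ the controller
$$\begin{aligned}
z_i&=H_ix+\sum_{j=1}^mK_{ij}f_j, && i=1,\dots,m+1,\\
f_j(t)&=f\big(z^j_t,(J_ju)(t)\big), && j=1,\dots,m,\\
u(t)&=\alpha(z_{m+1}(t)).
\end{aligned}\tag{11}$$

The chain (7) has this input-output form, because $z_i=Gf_i+(kG+Q)z_{i-1}$ and we may put $z_{m+1}=z_m$. So does the chain of [10, Theorem 3.1]. The definition also allows unequal steps, feedback from later to earlier stages, integrals of the $f_j$, and fixed-step numerical predictors that evaluate $f$ at most $m$ times.

**Theorem 4.2.** Fix case (S) with $L\delta>1$, or case (M) with any $\delta\ge0$. Let $1\le m<\gamma Ld$. For every scalar linear interconnection with $m$ copies, there are a dimension $n$ and a pair $(f,\alpha)$ satisfying Assumptions 2.1 and 2.2, in the given case and with the given $L$, such that (1) and (11) have a periodic solution on $\mathbb R$ with $x\not\equiv0$. In case (M), $f$ can be taken without state delay.

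An exponentially stable realization of the filters has a periodic state response to periodic inputs. The solution in Theorem 4.2 therefore rules out GAS.

*Proof:* Suppose that no admissible pair has such a solution. Step 1 shows that one copy must look ahead by exactly $d$. The other copies then leave a gap in $[0,d]$, and Steps 2 and 3 build a plant that exploits this gap.

*Preliminaries.* We use plants with state $x=(\xi,c)\in\mathbb C^N\times\mathbb C^2$ and
$$f(x_t,u)=\big(b(\xi_t,c(t)),0\big)+u .$$
Write $o=m+1$. Let $b_0(t)$ be the value of $b$ along $x$, and $b_i(t)$ its value along $z_i$. For periodic signals with $x$ of class $C^1$, equation (1) says that $u=e^{sd}(sx-(b_0,0))$. Given this, the first two lines of (11) are equivalent to
$$z_i=T_ix+\Big(\sum_{j=1}^mK_{ij}b_j-M_ib_0,\ 0\Big),\tag{12}$$
where
$$M_i=e^{sd}\sum_{j=1}^mK_{ij}J_j,\qquad T_i=H_i+sM_i .$$
Each $T_i$ is analytic in a half-plane $\operatorname{Re}s>-\sigma$. Call the index $i$ *aligned*, with *advance* $\tau_i\in\mathbb R$, if $T_i(s)\equiv e^{s\tau_i}$. For aligned $i$ put $U_i=e^{-s\tau_i}M_i$, a finite measure supported in $[\tau_i-d,\infty)$. We need two facts.

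**(F1)** *If $i$ is aligned and $\tau_i>0$, the restriction of $U_i$ to $(-\infty,\tau_i)$ is Lebesgue measure on $(0,\tau_i)$. Consequently, every advance is at most $d$.*

Indeed, $sU_i=1-e^{-s\tau_i}H_i$. So on $(-\infty,\tau_i)$ the distributional derivative of $U_i$ is the unit mass at $0$. Since $U_i$ vanishes on $(-\infty,\tau_i-d)$, both claims follow.

**(F2)** *If $i$ is not aligned, then for all small $\omega>0$ the curve*
$$\mathcal C_i=\{(T_i(\imath\omega)e^{\imath\theta},T_i(2\imath\omega)e^{2\imath\theta}):\theta\in\mathbb R\}$$
*is disjoint from $\mathcal C=\{(e^{\imath\theta},e^{2\imath\theta}):\theta\in\mathbb R\}$.*

Indeed, an intersection forces $|T_i(\imath\omega)|=1$ and $T_i(2\imath\omega)=T_i(\imath\omega)^2$. If this happens along a sequence $\omega\downarrow0$, then $T_i(0)=1$, and $T_i(2s)=T_i(s)^2$ near $0$ by analyticity. The power series of $\log T_i$ is then linear, with the real coefficient $T_i'(0)$. So $i$ is aligned.

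The coordinate $c$ will serve as a clock. For small $\omega$, (F2) provides a Lipschitz function $\chi:\mathbb C^2\to[0,1]$ that equals $1$ on $\mathcal C$, and vanishes on $\{|c_1|\le1/2\}$ and on every $\mathcal C_i$ with $i$ not aligned. For $R>0$ set
$$c^*(t)=R(e^{\imath\omega t},e^{2\imath\omega t}),\qquad \chi_R(c)=\chi(c/R),\qquad \vartheta(c)=\frac{\arg c_1}{\omega}\ \bmod\frac{2\pi}\omega .$$
Products containing $\chi_R(c)$ are taken to be zero where $c_1=0$. If $c=c^*$, the $c$-part of $z_i$ is $T_ic^*$ by (12). Along this signal, $\chi_R=1$ and $\vartheta=t+\tau_i$ if $i$ is aligned, and $\chi_R=0$ otherwise.

*Step 1: The index $o$ and some index $j\le m$ are aligned with advance $d$.*

First, $T_o(0)\ne0$. Otherwise every constant $x$ would be a solution, with $u=0$, for $b=0$ and $\alpha(x)=-x$.

Next take $N=2$, $\Phi(t)=(e^{\imath\omega t},e^{2\imath\omega t})$ and
$$b(c)=-\chi_R(c)\Phi(\vartheta(c)),\qquad \alpha(\xi,c)=(-\xi-b(c),\,-c+\Lambda\xi),$$
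where $\Lambda$ is a complex matrix. For large $R$, the Lipschitz constant of $b$ is at most $L$. The delay-free loop is $\dot\xi=-\xi$, $\dot c=-c+\Lambda\xi$. So the pair is admissible for every $\Lambda$.

We look for a solution with $c=c^*$. Let $A=T_o$ if $o$ is aligned and $A=0$ otherwise, and let
$$B=M_o-\sum_{j\le m\text{ aligned}}K_{oj}e^{s\tau_j}.$$
By (12), the $\xi$-part of $z_o$ is $\zeta=T_o\xi+B\Phi$. The equation $u=\alpha(z_o)$ becomes
$$e^{sd}(s\xi+\Phi)=-\zeta+A\Phi,\qquad (se^{sd}+T_o)c^*=\Lambda\zeta .\tag{13}$$
Since $s+e^{-sd}T_o$ is nonzero at $s=0$, for small $\omega$ the first equation has a solution $\xi$ whose two components are multiples of $e^{\imath\omega t}$ and $e^{2\imath\omega t}$. For this solution,
$$(s+e^{-sd}T_o)\zeta=Y\Phi,\qquad Y:=T_o(e^{-sd}A-1)+sB .$$
If $Y\not\equiv0$, then by analyticity both components of $\zeta$ are nonzero for small $\omega$. A diagonal $\Lambda$ then satisfies the second equation of (13), and we obtain a periodic solution. Hence $Y\equiv0$.

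Evaluating $Y$ at $s=0$ gives $A(0)=1$, so $o$ is aligned. If $\tau_o<d$, take $b=0$ and $\alpha(x)=-k_0x$ with $k_0=\pi/(2(d-\tau_o))$. The loop becomes $\dot x(t)=-k_0x(t-d+\tau_o)$, which has nonzero solutions proportional to $e^{\imath k_0t}$. Therefore $\tau_o=d$.

Now $Y=sB$, so $B\equiv0$. That is,
$$U_o=\sum_{j\le m\text{ aligned}}e^{-s(d-\tau_j)}K_{oj}.$$
By (F1), the point $0$ lies in the support of $U_o$. The $j$-th term on the right is supported in $[d-\tau_j,\infty)$. Thus $\tau_j=d$ for some $j\le m$.

*Step 2: Self-consistent prediction errors.*

Choose $r$ with $1/(\gamma L)<r\le d/m$, and with $r\le\delta$ in case (S). By Step 1, at most $m-1$ advances lie in $(0,d)$. Hence some interval $(a,a+r)\subset(0,d)$ contains no advance. Call an aligned index *lower* if $\tau_i\le a$ and *upper* if $\tau_i\ge a+r$. The index $o$ is upper.

Given weights $w_j\in[0,1]$ for the lower indices, define for every aligned $i$ the measure
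$$g_i=U_i-\sum_{j\text{ lower}}w_je^{-s(\tau_i-\tau_j)}K_{ij}.\tag{14}$$
There is a finite measure $\Gamma$ with $|g_i|\le\Gamma$ for all $i$ and all weights. If $i$ is upper, then $\tau_i\ge r$, and $\tau_i-\tau_j\ge r$ for all lower $j$. By (F1), $g_i$ then satisfies the hypothesis of Lemma 2.6(c), whatever the weights are.

Choose $0<L'<L$ and $\epsilon>0$ with $L'(\gamma r-\epsilon)>1$. Apply Lemma 2.6 with $\omega_0$ so small that (F2) holds for $\omega<\omega_0$ and $2\omega_0\Gamma(\mathbb R)\le1$. From now on $\omega,N,\Phi$ are those given by the lemma. Then $L'\langle g_i\rangle>1$ for every upper $i$.

The seminorm $\langle\cdot\rangle$ is bounded by the total variation norm, so each $\langle g_j\rangle$ depends continuously on the weights. By Brouwer's fixed point theorem, the weights can be chosen so that
$$w_j=(1-L'\langle g_j\rangle)_+\tag{15}$$
for all lower $j$. If there is no lower index, nothing needs to be chosen. Setting $w_j=0$ for upper $j$ makes (15) true for all aligned $j$. Fix these weights and put $E_i=g_i*\Phi$.

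*Step 3: A plant that sustains these errors.*

For $k_0>L$, let $\xi^*$ be the periodic solution of
$$\dot\xi^*=-\Phi-k_0(\xi^*+E_o),$$
and put $\zeta=\xi^*+E_o$. Since $E_o$ is Lipschitz and $\dot\zeta+k_0\zeta=\dot E_o-\Phi$, we have $\sup_t\|\zeta(t)\|=O(1/k_0)$. As $L'\langle g_o\rangle>1$, we can fix $k_0$ so large that
$$L'\|\xi^*_t\|_*\ge1\quad\text{for all }t.\tag{16}$$
The last two components of $\zeta$ are
$$\kappa\,\frac{sg_o(s)-1}{s+k_0}\,e^{st},\qquad s=\imath\omega,\ 2\imath\omega .$$
They are nonzero because $|sg_o(s)|\le2\omega\Gamma(\mathbb R)<1$. Hence there is a complex $2\times N$ matrix $\Lambda$ with $\Lambda\zeta=\dot c^*+c^*$. Define
$$\begin{aligned}
b(\phi,c)&=-\chi_R(c)\big(1-L'\|\phi-\xi^*_{\vartheta(c)}\|_*\big)_+\Phi(\vartheta(c)),\\
\alpha(\xi,c)&=(-k_0\xi,\,-c+\Lambda\xi).
\end{aligned}\tag{17}$$

We check that this pair is admissible. The map $b$ is $L'$-Lipschitz in $\phi$ with respect to $\|\cdot\|_*$. The signals $\Phi$ and $\xi^*$ are Lipschitz, periodic and independent of $R$, and $\chi$ vanishes for $|c_1|\le1/2$. So $b$ is Lipschitz in $c$ with constant $O(1/R)$, uniformly in $\phi$. Fix $R$ so that this constant is at most $L-L'$, and take the corresponding $\Lambda$. Then Assumption 2.1 holds. In case (M), $f$ depends only on the present state and $\nu$ is the unit mass at $0$.

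By (16), $b(0,c)=0$ for all $c$, and so $\|b(\phi,c)\|\le L'\|\phi\|_c$. In the delay-free loop,
$$\frac{d}{dt}\|\xi(t)\|^2\le-2k_0\|\xi(t)\|^2+2L'\|\xi_t\|_c^2,\qquad \dot c=-c+\Lambda\xi .$$
Halanay's inequality gives exponential decay of $\xi$, and then of $c$. Thus Assumption 2.2 holds.

Finally, take $x=(\xi^*,c^*)$. Then $b_0=-\Phi$, and (1) holds with $u(t-d)=(\dot\xi^*+\Phi,\dot c^*)(t)$. Define the $z_i$ by (12) with the trial values
$$b_j(t)=-w_j\Phi(t+\tau_j)\ \text{ for aligned }j,\qquad b_j=0\ \text{ otherwise}.$$
By (14), every aligned $i$ satisfies
$$z_i(t)=(\xi^*+E_i,\ c^*)(t+\tau_i).$$
For aligned $j$, evaluating (17) along $z_j$ gives $-(1-L'\langle g_j\rangle)_+\Phi(t+\tau_j)$, which is the trial value by (15). For the other $j$, the factor $\chi_R$ vanishes along $z_j$, which again gives the trial value. Moreover,
$$\alpha(z_o(t-d))=(-k_0\zeta,\,-c^*+\Lambda\zeta)(t)=(\dot\xi^*+\Phi,\,\dot c^*)(t)=u(t-d).$$
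So (1) and (11) have a periodic solution with $x\not\equiv0$. This contradiction completes the proof. ∎

Theorems 3.1 and 4.2 together give the exact delay limit.

**Corollary 4.3.** Fix $m\ge1$, $L$ and $\delta$. Consider the delays $d$ for which some scalar linear interconnection with $m$ copies achieves GAS for every pair satisfying Assumptions 2.1 and 2.2, in every dimension. Their supremum is
$$\frac mL\ \text{ in case (S) with }L\delta>1,\qquad\qquad \frac{\pi m}{2L}\ \text{ in case (M)}.$$

**Remark 4.4.** The inequality $m<\gamma Ld$ was used only to find the gap in Step 2. The proof therefore shows that any interconnection achieving GAS as in Corollary 4.3 contains aligned copies whose advances rise from $0$ to $d$ in steps of at most $1/(\gamma L)$. In this sense the sequential structure is necessary.

**Remark 4.5.** In [10], the same constant $L$ also bounds the dependence of $f$ on $u$. The plants above meet this requirement after $f(\phi,u)$ is replaced by $f(\phi,Lu)$ and $\alpha$ by $\alpha/L$, which leaves $x$ and the $z_i$ unchanged.

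## V. Output Feedback via Filtered Sequential Predictors

Suppose now that only $y$ is measured, and put $D=d+\tau$. The plant is started at time $-\tau$, so that $y(t)$ is defined for $t\ge0$. The initial input is given on $[-D,0)$.

**Theorem 5.1.** Let Assumptions 2.1–2.3 hold and let $m>\gamma LD$. Use the predictors (7) with $D$ in place of $d$, with $r=D/m$, and with $z_0$ generated by
$$\dot z_0(t)=F\big(z^0_t,u(t-D),y(t)\big).\tag{18}$$
Then the controller $u(t)=\alpha(z_m(t))$ makes the closed loop with (1)–(2) GES.

*Proof:* The signal $\bar x(t)=x(t-\tau)$ satisfies $\dot{\bar x}(t)=f(\bar x_t,u(t-D))$ and $y(t)=h(\bar x(t))$ for $t\ge0$. By Assumption 2.3, the error $e_0=z_0-\bar x$ is bounded by $CS_0e^{-a_4t}$. Apply Lemma 3.3 to $\bar x$ with delay $D$. As before $S_1\le CS_0$, so $\tilde p_i,q_i,e_i$ are bounded by $CS_0e^{-\min(\sigma,a_4)t}$.

Equation (10) holds for $\bar x$ with $D$ in place of $d$, and Lemma 2.5 gives an exponential bound for $\bar x$. The bounds for $z_0,p_i,z_i$ and $u$ follow. ∎

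**Remark 5.2.** The number of predictors does not depend on the observer gains. Taking $\hat x_0=x_0$ in Assumption 2.3 shows that $f(\phi,u)=F(\phi,u,h(\phi(0)))$. Hence (S) holds with some $L\le L_F+L_FL_h$. With this $L$, the bound in Theorem 5.1 is at most one quarter of that in [10, Theorem 4.1].

## VI. Extensions to ISS Retarded Systems

Lemma 3.3 uses neither Lipschitz continuity in $u$ nor any property of $\alpha$. The same count therefore applies under ISS hypotheses of the type used in [9] and [10, Section V].

**Assumption 6.1.** The map $f$ is Lipschitz on bounded sets, $f(0,0)=0$, and (S) or (M) holds. There are a locally Lipschitz $\alpha$ with $\alpha(0)=0$ and functions $\beta\in\mathcal{KL}$, $\varrho\in\mathcal K$ such that the solutions of $\dot x(t)=f(x_t,\alpha(x(t)+v(t)))$ satisfy
$$\|x(t)\|\le\beta(\|x_0\|_c,t)+\varrho\Big(\sup_{0\le\theta\le t}\|v(\theta)\|\Big).$$

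**Assumption 6.2.** Assumption 2.3 holds with two relaxations. The map $F$ is continuous, and is GLC in its first and third arguments uniformly in the second. The exponential error bound is replaced by a $\mathcal{KL}$ bound.

**Theorem 6.3.** Under Assumption 6.1, the state feedback controller of Theorem 3.1 achieves GAS if $m>\gamma Ld$. Under Assumptions 6.1 and 6.2, the output feedback controller of Theorem 5.1 achieves GAS if $m>\gamma L(d+\tau)$.

*Proof:* We treat output feedback. State feedback corresponds to $\tau=0$ and $e_0=0$.

Let $[0,t_1)$ be the maximal interval of existence. Since $f$ grows at most linearly in the state, $\bar x$ is defined on $[0,t_1+D)$. By Gronwall's inequality and continuity of $f(0,\cdot)$, both $\sup_{[0,D]}\|\bar x\|$ and $S_1$ are bounded by a class $\mathcal K$ function of $S_0$.

The error $e_0$ has a $\mathcal{KL}$ bound. Splitting the supremum in (8) at $t/2$ therefore bounds $\tilde p_i,q_i,e_i$ on $[0,t_1)$ by $\beta_1(S_0,t)$, for some $\beta_1\in\mathcal{KL}$. By (10) and Assumption 6.1, $\|\bar x_t\|_c\le\varrho_1(S_0)$ on $[0,t_1+D)$, for some $\varrho_1\in\mathcal K$. All states and $u$ are thus bounded by a class $\mathcal K$ function of $S_0$, and $t_1=\infty$.

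For $t\ge2D$, restarting the ISS estimate at time $t/2$ gives
$$\|\bar x(t)\|\le\beta\big(\varrho_1(S_0),t/2\big)+\varrho\big(\beta_1(S_0,t/2-D)\big).$$
Together with the preceding bounds, this yields a $\mathcal{KL}$ estimate for all states and $u$. ∎

## VII. Application to the Pendulum System

With the parameters of [10, Section VI], the pendulum is
$$\dot x_1=x_2,\qquad \dot x_2=0.98\sin x_1-0.05\,x_2(t-\delta)+0.1\,u(t-d),\qquad y(t)=x_1(t-\tau).$$
Take any feedback and observer satisfying Assumptions 2.2 and 2.3. Since
$$\|f(\phi,u)-f(\varphi,u)\|\le\|\phi(0)-\varphi(0)\|+0.05\|\phi(-\delta)-\varphi(-\delta)\|,$$
both (S) and (M) hold with $L=1.05$, for every $\delta$. The last two columns below are computed from Theorems 3.1 and 5.1.

| Problem | $m$ used in [10] | $m$ with filter (4) | $m$ with filter (5) |
|---|---|---|---|
| State feedback, $d=2$ | 4 | 3 | 2 |
| State feedback, $d=4$ | 8 | 5 | 3 |
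| Output feedback, $d=\tau=1$ | 20 | 3 | 2 |

With filter (4) we have $r\le0.8$ in all three rows. The values $\lambda=0.1$ and $\mu=10$ are admissible, because $1.05\,(10(e^{0.08}-1)+0.1)<0.98$. With filter (5) we have $r\le4/3$, so $k=1.15$ is admissible for sufficiently large $\mu$.

## VIII. Conclusion

For globally Lipschitz, exponentially stabilizable retarded systems, filtered sequential predictors achieve GES when $m>Ld$, and when $m>2Ld/\pi$ under the mean-square condition (M). Given a globally Lipschitz exponential observer, the same bounds hold for output feedback with $d+\tau$ in place of $d$. For state feedback, neither threshold can be lowered by a scalar linear interconnection that serves all admissible plants, provided that $L\delta>1$ in case (S).

The case $m=\gamma Ld$ remains undecided. In case (S) with $0<L\delta\le1$, our results only place the threshold between $2Ld/\pi$ and $Ld$. The lower bound does not cover time-varying or nonlinear interconnections, matrix-valued filters, or filters tuned to a particular plant or dimension.

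## Appendix: Proof of Lemma 2.6

We may assume that $\epsilon<\gamma r$. Let $\Theta=N_1r$ and $\omega=2\pi/\Theta$, where the integer $N_1\ge2$ is so large that $\omega<\omega_0$ and $\Gamma([\Theta-r,\infty))\le\epsilon/8$.

For a Borel function $\psi$ supported in $[0,r]$ with $|\psi|\le1$, put $\psi_\Theta(t)=\sum_{l\in\mathbb Z}\psi(t-l\Theta)$. Let $g$ be as in (c) and let $0\le t<r$. In the integral $\int\psi_\Theta(t-\theta)g(d\theta)$, the range $\theta<r$ contributes $\int_0^t\psi$. For $\theta\ge r$, the integrand vanishes unless $\theta\ge\Theta-r$. Hence
$$\Big|(g*\psi_\Theta)(t)-\int_0^t\psi\Big|\le\frac\epsilon8,\qquad 0\le t<r.\tag{19}$$
We first construct a Lipschitz $\Theta$-periodic signal $\Psi$ with $\|\Psi\|\le1$ that satisfies (b), and satisfies (c) with $\epsilon/2$ in place of $\epsilon$.

*Case (S).* Take a Lipschitz $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,r)$ and has $\int\psi\ge r-\epsilon/4$. Put
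$$\Psi(t)=\big(\psi_\Theta(t-lr)\big)_{l=0}^{N_1-1}.$$
At most one component is nonzero at any time, so $\|\Psi\|\le1$. A time shift by $r$ permutes the components. Thus $\|(g*\Psi)(t)\|$ is $r$-periodic for every finite real measure $g$, which proves (b). Letting $t\uparrow r$ in (19) gives the lower bound $r-\epsilon/2$.

*Case (M).* Take $\psi(t)=\cos\frac{\pi t}{2r}$ on $[0,r]$. Then $\int\psi^2=r/2$, and $\int_0^t\psi=\gamma r\sin\frac{\pi t}{2r}$ on $[0,r]$. Let $\hat\psi_l$ be the Fourier coefficients of $\psi_\Theta$ multiplied by $\sqrt{2\Theta/r}$, so that $\sum_l|\hat\psi_l|^2=1$. For $g$ as in (c), Parseval's identity and (19) give
$$\Big(\sum_l|\hat\psi_l|^2|g(\imath l\omega)|^2\Big)^{1/2}=\Big(\frac2r\int_0^\Theta|g*\psi_\Theta|^2\Big)^{1/2}\ge\gamma r-\frac{\sqrt2\,\epsilon}8,$$
where $g(s)=\int e^{-s\theta}g(d\theta)$. Choose $N_2$ with $\Gamma(\mathbb R)\big(\sum_{|l|>N_2}|\hat\psi_l|^2\big)^{1/2}\le\epsilon/4$, and put
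$$\Psi(t)=\big(\hat\psi_le^{\imath l\omega t}\big)_{|l|\le N_2}.$$
Then $\|\Psi\|\le1$. For every finite real measure $g$, the quantity $\|(g*\Psi)(t)\|^2=\sum_{|l|\le N_2}|\hat\psi_l|^2|g(\imath l\omega)|^2$ is constant, which proves (b). For $g$ as in (c), its square root is at least $\gamma r-\epsilon/2$.

In both cases, set $\kappa=\epsilon/(4\gamma r)$ and
$$\Phi(t)=\big((1-2\kappa)\Psi(t),\ \kappa e^{\imath\omega t},\ \kappa e^{2\imath\omega t}\big).$$
Property (a) is immediate. The two new components add a constant to $\|(g*\Phi)(t)\|^2$, so (b) is preserved. Finally, $(1-2\kappa)(\gamma r-\epsilon/2)\ge\gamma r-\epsilon$, which proves (c). ∎
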